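# Recovering latent factor paths from a single cross-section of candlesticks

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C38, C58

**Keywords:** Range-based estimation; Factor models; Spot volatility; Nonparametric identification; Minimax rates

**Abstract.** We study $N$ assets that load on common latent factors and are each observed through one candlestick, all over the same time interval. When the idiosyncratic components are independent Brownian motions, the cross-section of highs reveals the path taken by the factors inside the interval. For assets that share a loading and an idiosyncratic volatility, the distribution of the high identifies every càdlàg factor path before the close, jumps included. In the same model, the minimax rate for uniformly recovering a 1/2-Hölder path is exactly $(\log N)^{-1/2}$. For heterogeneous assets, with pervasive loadings and idiosyncratic volatilities known up to small errors, the path and integrated covariance of continuous Itô factors are consistently estimable from this single interval, at logarithmic rates.

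## 1. Introduction

Prices often react to news much faster than they can be reliably sampled. What an econometrician can say about a policy announcement or a sudden crash is then limited by the length of the sampling interval. We show that this limit can in principle be overcome by observing more assets, without sampling any of them more often. In a factor model with Brownian idiosyncratic risk, one cross-section of candlesticks determines the path of the common factors between the open and the close.

It has been known since Parkinson (1980) and Garman and Klass (1980) that high and low prices sharpen volatility estimates. Christensen and Podolskij (2007) and Li et al. (2025) use them to estimate integrated variance. Li et al. (2024) use them for spot volatility, building on the fixed-window inference of Bollerslev et al. (2021). Rogers and Zhou (2008) and Simsek (2025) treat correlations and betas. Throughout this literature each interval supplies a bounded amount of information, and consistency requires many intervals.

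Adding assets seems unlikely to change this. A large cross-section of returns reveals the factor's increment over the interval and nothing about the route it took. A candlestick carries no time stamps, and it does not even record whether the high preceded the low. However, idiosyncratic risk makes different assets peak at different instants, so that together they probe the factor at all times. We show that these unlabeled probes can be disentangled.

We obtain three results. First, the distribution of the maximum of a Brownian motion plus an unknown càdlàg function determines the function before the terminal time. Second, for homogeneous assets, an explicit estimator recovers a 1/2-Hölder factor path uniformly at the rate $(\log N)^{-1/2}$, and no estimator based on the complete candlesticks has a faster rate. Third, for continuous Itô factors and approximately known loadings and idiosyncratic volatilities, the reconstructed path yields a growing number of synthetic factor returns. These support the usual realized covariance inference. The rates are slow, and our contribution concerns what the data contain. We do not propose a procedure for current sample sizes.

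The closest work is Bollerslev et al. (2024), who determine the best scale-equivariant use of one candlestick, or of a fixed number of consecutive ones. Their optimal unbiased single-candlestick variance estimator has a relative variance of 0.259, however short the interval. We keep the single interval and their coupling approach, and show that the estimation error for factor volatility vanishes as the cross-section grows. Our results also complement factor extraction from large panels of returns (Connor and Korajczyk, 1986; Aït-Sahalia and Xiu, 2017; Pelger, 2019), which recovers factors at the observation times only.

Mathematically, we recover a moving boundary for the heat equation from its solution at one instant. The inverse first-passage problem (Anulova, 1980; Chen et al., 2011) instead starts from the distribution of crossing times, which candlesticks do not reveal. Di Cristo et al. (2006) and Vessella (2008) study logarithmic stability for smoother unknown boundaries, from measurements collected over time. Bruni and Koch (1985) give a related identification result for Gaussian mixtures along smooth curves. The first step of our identification proof is backward uniqueness on a half-line (Micu and Zuazua, 2001; Escauriaza et al., 2003). Other borrowed tools are credited where they are used. To our knowledge, the three results above are new.

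Section 2 presents the setting and the results. Section 3 works through an example, and Section 4 concludes. The Appendix contains all proofs.

## 2. Range-based recovery of factor paths

### 2.1. Theoretical setting and identification

We normalize the observation interval to $[0,1]$. The log price of asset $j$ satisfies

$$P^j_t-P^j_0=\beta_j^\top F_t+\sigma_jW^j_t+e^j_t,\qquad 1\le j\le N. \tag{2.1}$$

Here $F$ is a $d$-dimensional factor with $F_0=0$, the $W^j$ are independent standard Brownian motions, and $e^j$ is an approximation error. We observe the return, high, and low of each asset,

$$r_j\equiv P^j_1-P^j_0,\qquad u_j\equiv\sup_{t\le1}\,(P^j_t-P^j_0),\qquad l_j\equiv\inf_{t\le1}\,(P^j_t-P^j_0).$$

We begin with the *baseline model*, in which $d=1$, $\beta_j=1$, $\sigma_j=\sigma$, and $e^j=0$. The path $F$ is treated as a parameter. This covers any random factor independent of the $W^j$, by conditioning. The returns are then i.i.d. $\mathcal N(F_1,\sigma^2)$, so they depend on the path only through its endpoint. The highs are far more informative.

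**Theorem 1.** *Let $F$ and $\tilde F$ be càdlàg functions on $[0,1]$ that vanish at zero, and let $\sigma,\tilde\sigma>0$. If $\sup_{t\le1}(F_t+\sigma W_t)$ and $\sup_{t\le1}(\tilde F_t+\tilde\sigma W_t)$ have the same distribution, then $\sigma=\tilde\sigma$ and $F=\tilde F$ on $[0,1)$.*

**Comment 1.** Since the returns identify $F_1$, the candlesticks identify the whole path, including the time and size of every jump. Idiosyncratic risk is essential for this. If $\sigma=0$, all candlesticks coincide and reveal only three numbers.

**Comment 2.** Suppose that idiosyncratic volatility follows an unknown common pattern, so that $W^j_t$ is replaced by $W^j_{\tau(t)}$ for a continuous increasing bijection $\tau$ of $[0,1]$. Re-indexing time leaves every candlestick unchanged. Theorem 1 then identifies $F\circ\tau^{-1}$, and hence every feature of the path that does not depend on the clock.

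### 2.2. Rate-optimal estimation of the factor path

Our estimator uses the even probability density

$$k(v)\propto\prod_{i\ge1}\left(\frac{\sin a_iv}{a_iv}\right)^2,\qquad a_i\propto i^{-4/3},\qquad \sum_{i\ge1}a_i=\frac12,$$

and the kernel

$$\gamma(v,x)\equiv\sum_{i\ge1}\frac{2^i\,k^{(i-1)}(v)}{(2i)!}\,(x\vee0)^{2i}. \tag{2.2}$$

Series of this type go back to Tychonoff (1935), and Laroche et al. (2000) use them to control the heat equation.

Let $x_1,\dots,x_n\ge0$ be a sample of highs, each divided by its idiosyncratic volatility. Given a resolution parameter $T$ and an integer $M$, set

$$\hat A(s,z)\equiv\int_0^Tk(t-s)\,dt-\frac1n\sum_{j=1}^n\gamma\big(-s,\ (\sqrt Tx_j\wedge8T)-z\big). \tag{2.3}$$

Call an integer pair $(s,z)\in[0,T]\times[-T/2,T/2]$ *flagged* if $\hat A(s,z+M^4)\ge1.01\,\hat A(s,z)$. With $\max\emptyset=0$, define

$$\hat F_t\equiv T^{-1/2}\max\big\{z:\ (s,z)\text{ is flagged for some }s\text{ with }|s-tT|\le2M^{10}\big\}. \tag{2.4}$$

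To see the idea, stretch time by $T$ and prices by $\sqrt T$. For a point $(s,z)$ above the factor path, $\hat A(s,z)$ estimates a local time average of the probability that a Brownian motion started there stays above the path. Far from the path, this probability changes slowly with $z$ in proportional terms. Near the path, there are points where it changes quickly. The estimator reports the highest level at which it sees a quick change.

The following deterministic bound underlies all our estimation results. Let $\hat G$ be the empirical distribution function of the $x_j$, and let $G_F$ be the distribution function of $\sup_{t\le1}(F_t+W_t)$.

**Proposition 1.** *There is a universal constant $M_0$ with the following property. Let $M\ge M_0$ be an integer and let $T\ge M^{12}$. Suppose that $F$ is continuous, $F_0=0$, and*

$$|F_t-F_s|\le M\big(|t-s|\vee T^{-1}\big)^{1/2}\ \text{ for all }s,t,\qquad \int_0^{8\sqrt T}|\hat G-G_F|\le e^{-20T}. \tag{2.5}$$

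*Then $\sup_t|\hat F_t-F_t|\le2M^8T^{-1/2}$.*

For $K\ge1$, let $\mathcal H_\alpha(K)$ be the set of paths with $F_0=0$ and $|F_t-F_s|\le K|t-s|^\alpha$ for all $s,t$.

In the baseline model we proceed as follows. Let $\hat\sigma$ be the cross-sectional standard deviation of the returns, truncated to $[1/K,K]$. Apply (2.4) to $x_j=u_j/\hat\sigma$, with $T=(\log N)/50$ and $M=\lceil M_0\vee K^2\rceil$. Multiply the result by $\hat\sigma$, truncate it to $[-K,K]$, and call it $\hat F^*$.

**Theorem 2.** *(a) In the baseline model, there is a constant $C$ such that, for all large $N$,*

$$\sup_{F\in\mathcal H_{1/2}(K),\ \sigma\in[1/K,K]}\ \mathbb E\Big[\sup_t|\hat F^*_t-F_t|\Big]\le C(\log N)^{-1/2}.$$

*(b) Let $d=1$ and $e^j=0$, and let $(\beta_j,\sigma_j)$ be known constants with $|\beta_j|/\sigma_j\le K$. For each $\alpha\in[1/2,1]$, there are $c>0$ and, for large $N$, paths $F^{(N)}\in\mathcal H_\alpha(K)$ with $F^{(N)}_{1/2}\ge c(\log N)^{-\alpha}$ and the following property. The total variation distance between the laws of $(r_j,u_j,l_j)_{j\le N}$ under $F^{(N)}$ and under $-F^{(N)}$ tends to zero.*

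*Consequently, the minimax risk in the setting of (a), over all estimators based on the $N$ candlesticks, is of exact order $(\log N)^{-1/2}$.*

**Comment 3.** Observing a 1/2-Hölder path without error at $m$ equally spaced times gives a worst-case error of order $m^{-1/2}$. In this sense, $N$ simultaneous candlesticks are worth on the order of $\log N$ direct observations of the factor. The case $\alpha=1$ of part (b) shows that a logarithmic rate is unavoidable even for Lipschitz paths.

### 2.3. Volatility estimation with heterogeneous assets

We now return to the general model (2.1). Except for $d$ and $K$, all quantities may depend on $N$.

**Assumption 1.** (i) The $W^j$ are jointly independent of $\big(F,(\beta_j,\sigma_j)_{j\le N}\big)$.

(ii) The $(\beta_j,\sigma_j)$ are observed. The ratios $\theta_j\equiv\beta_j/\sigma_j$ satisfy $|\theta_j|\le K$, and the eigenvalues of $N^{-1}\sum_j\theta_j\theta_j^\top$ are at least $1/K$.

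(iii) For a known sequence $\varepsilon_N\to0$ with $\varepsilon_N\ge N^{-1/2}$,
$$\frac1N\sum_{j=1}^N\Big(1\wedge\sup_t|e^j_t|/\sigma_j\Big)=O_p(\varepsilon_N).$$

(iv) $F_t=\int_0^tb_s\,ds+\int_0^t\nu_s\,dB_s$, where $B$ is a Brownian motion and $\sup_t(|b_t|+\|\nu_t\|)=O_p(1)$.

In (ii), $\beta_j$ and $\sigma_j$ may be estimates formed before the open, with their errors absorbed into $e^j$. Condition (iii) allows arbitrary dependence among the errors. It accommodates small microstructure noise in every asset, as well as gross errors, such as idiosyncratic jumps, in a small fraction of them.

No two assets need have the same loading, because it suffices to pool nearly identical ones. Set $\eta\equiv\varepsilon_N^{1/(d+2)}$ and partition $\mathbb R^d$ into cubes of side $\eta$. Among the cubes that contain at least $\eta^{d+1}N$ of the $\theta_j$, choose $d$ whose centers $g_1,\dots,g_d$ maximize $|\det(g_1,\dots,g_d)|$. Within each chosen cube, apply (2.4) to $x_j=u_j/\sigma_j$, with $T=\log(1/\eta)/21$ and $M=\lceil\log T\rceil$. This estimates $g_i^\top F$ for $1\le i\le d$, and solving the linear system gives $\hat F$.

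For an integer $m$, define the realized covariance of the reconstructed path,

$$\hat C_t\equiv\sum_{1\le i\le mt}\big(\hat F_{i/m}-\hat F_{(i-1)/m}\big)\big(\hat F_{i/m}-\hat F_{(i-1)/m}\big)^\top.$$

Let $C_t$ be its infeasible counterpart, computed from $F$.

**Theorem 3.** *Suppose that Assumption 1 holds. Set $L_N\equiv\log(1/\varepsilon_N)$ and $\delta_N\equiv(\log L_N)^8L_N^{-1/2}$. Then*

*(a) $\sup_t|\hat F_t-F_t|=O_p(\delta_N)$;*

*(b) if $m\to\infty$ and $m\delta_N\to0$, then*
$$\sup_t\|\hat C_t-C_t\|=o_p(m^{-1/2}),\qquad \sup_t\Big\|\hat C_t-\int_0^t\nu_s\nu_s^\top ds\Big\|=O_p(m^{-1/2}).$$

**Comment 4.** By part (b), $\hat C$ inherits the central limit theorem for realized covariance whenever that theorem holds for $F$ (Jacod and Protter, 2012). If $F$ does not depend on $N$ and $\nu$ is right-continuous, then $m^{1/4}(\hat C_{t+m^{-1/4}}-\hat C_t)$ is consistent for the spot covariance $\nu_t\nu_t^\top$ at each $t<1$. Changes in volatility *within* the interval are therefore estimable.

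**Comment 5.** The theorem also applies to an interval of length $\Delta_n\to0$. Let a scalar factor and the idiosyncratic components satisfy Assumption 1 of Bollerslev et al. (2024), with common constants and stopping times and independent driving Brownian motions. Suppose that estimates of the loadings and idiosyncratic spot volatilities are available at the open. We require that they satisfy (ii), that the volatility estimates are bounded away from zero, and that the average absolute errors are $O_p(\Delta_n^c)$ for some $c>0$.

After rescaling, take $F=\nu B$, where $\nu$ is the factor's spot volatility at the open, and collect everything else in $e^j$. The moment bounds in the proof of their Theorem 1 give (iii), with $\varepsilon_N$ a power of $\Delta_n\vee N^{-1}$. Hence

$$\hat C_1/\nu^2=\chi^2_m/m+o_p(m^{-1/2}),$$

where $\chi^2_m$ is a chi-squared variable with $m$ degrees of freedom. This has the form of the coupling in Bollerslev et al. (2021), but $m$ diverges even though only one interval is observed.

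## 3. An analytical illustration

Suppose that news arrives at an unknown time $t_0\in(0,1)$ and lifts an otherwise constant factor by $J>0$, so that $F_t=J\,1\{t\ge t_0\}$. The factor's own candlestick is $(r,u,l)=(J,J,0)$ for every $t_0$. The returns of the individual assets are equally silent about the timing.

The expected high in the baseline model, however, is strictly decreasing in $t_0$. Its derivative in $J$ at zero is the probability that the idiosyncratic component peaks after $t_0$. By the arcsine law, as $J\to0$,

$$\mathbb E[u_j]=\sigma\sqrt{2/\pi}+J\Big(1-\frac2\pi\arcsin\sqrt{t_0}\Big)+o(J).$$

Early news lifts almost every asset's high, while late news lifts only the highs of assets that peak late. The returns thus give $J$ and $\sigma$, and the average high dates the news. Theorem 1 shows that the full distribution of highs does the same for an unrestricted path.

## 4. Concluding remarks

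With Brownian idiosyncratic risk, a cross-section of candlesticks encodes the path of the common factors between observation times. We have shown how to decode it, and we have determined the minimax rate for 1/2-Hölder paths.

Several questions remain open. Our lower bound concerns the path, and we do not know whether the volatility rate in Theorem 3 is optimal. Jumps are covered by our identification result but not by our rates. The constants in the estimator were chosen for ease of proof and are far too conservative for applications. Finally, we do not know whether one cross-section identifies the path when loadings and idiosyncratic volatilities are heterogeneous and entirely unobserved.

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are universal in Lemmas A.1–A.4 and in the proof of Proposition 1. We write $Z$ for an independent standard normal variable and $\Phi$ for its distribution function.

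**Proof of Theorem 1.** Since $F$ is bounded, $-\log\mathbb P(\sup_t(F_t+\sigma W_t)>z)\sim z^2/(2\sigma^2)$ as $z\to\infty$. Hence $\sigma=\tilde\sigma$, and we may set both to one.

Let $Q_F(s,z)$ be the probability that a Brownian motion started from $z$ at time $s$ stays at or above $F$ on $[s,1]$. Then $Q_F(0,\cdot)$ is the distribution function of the high. So $V\equiv Q_{\tilde F}-Q_F$ vanishes at $s=0$.

Take any $b>\sup|F|\vee\sup|\tilde F|$. The strong Markov property at the hitting time of $b$ gives

$$0=V(0,b+x)=\int_0^1\frac{x}{\sqrt{2\pi s^3}}\,e^{-x^2/(2s)}\,V(s,b)\,ds\qquad\text{for all }x>0.$$

After division by $x$, this is a Laplace transform in the variable $1/(2s)$, evaluated at $x^2$. Therefore $V(s,b)=0$ for almost every $s$.

Let $O$ be the interior of $\{(s,z):0<s<1,\ z>F_s\vee\tilde F_s\}$. By the strong Markov property, $V$ solves the backward heat equation on $O$. It is therefore continuous there and real-analytic in $z$. The vertical sections of $O$ are half-lines, so $V=0$ on $O$.

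Suppose that $F_s>\tilde F_s$ at a common continuity point $s\in(0,1)$. Choose a common continuity point $s'\in(s,1)$ and levels $a<a'$ such that $\tilde F<a<a'<F$ on $[s,s']$. At time $s'$ we have:

- $Q_F(s',y)=Q_{\tilde F}(s',y)$ for $y>F_{s'}$, because $V=0$ on $O$;
- $Q_F(s',y)=0$ for $y<F_{s'}$;
- $Q_{\tilde F}(s',y)>0$ for $y>a$, because $\tilde F$ is right-continuous and bounded.

Let $X$ be a Brownian motion started from $b$ at time $s$. On $[s,s']$, staying above $F$ implies staying above $\tilde F$. The Markov property at $s'$ thus gives

$$V(s,b)\ge\mathbb E\Big[Q_{\tilde F}(s',X_{s'});\ \inf_{[s,s']}X>a,\ X_{s'}<a'\Big]>0,$$

which is a contradiction. By symmetry, $F=\tilde F$ at all common continuity points in $(0,1)$. Right-continuity extends this to $[0,1)$. □

The proof of Proposition 1 rests on three lemmas. In all three we maintain the hypotheses of the proposition, take $M_0$ sufficiently large, and work in stretched units. Set $f(t)\equiv\sqrt TF_{t/T}$ for $t\in[0,T]$, so that

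$$|f(t)-f(s)|\le M(|t-s|\vee1)^{1/2}. \tag{A.1}$$

Define

$$R_s\equiv\sup_{t\in[s,T]}(f(t)+W_t),\qquad Y_s\equiv R_s-W_s,\qquad Q(s,z)\equiv\mathbb P(Y_s\le z).$$

Then $Y_0/\sqrt T$ has distribution function $G_F$. Moreover, $Q(s,z)$ is the probability that a Brownian motion started from $z$ at time $s$ stays at or above $f$ until time $T$. We set $Q(s,z)=1$ for $s>T$. Let $\mu$ be the measure on $[0,T]$ with $\mu([s,t])=\mathbb E[R_s-R_t]$, and let

$$A(s,z)\equiv\int_0^Tk(t-s)\,dt-\mathbb E[\gamma(-s,Y_0-z)].$$

The first lemma is a martingale identity for a reflected process, in the spirit of Kella and Whitt (1992).

**Lemma A.1.** *For all $v\in\mathbb R$ and $x\ge0$,*

$$k(v)+|\gamma(v,x)|+|\partial_x\gamma(v,x)|\le C\exp(2x-c|v|^{3/4}). \tag{A.2}$$

*Moreover,*

$$A(s,z)=\int_0^Tk(t-s)Q(t,z)\,dt-\gamma(T-s,f(T)-z)-\int_0^T\partial_x\gamma(t-s,f(t)-z)\,\mu(dt). \tag{A.3}$$

**Proof of Lemma A.1.** For complex $w$, we have $|\sin(w)/w|\le e^{|\mathrm{Im}\,w|}(1\wedge|w|^{-1})$. For large $|w|$, the number of indices $i$ with $a_i|w|\ge e$ is of order $|w|^{3/4}$. Hence $k$ is entire, and $|k(w)|\le C\exp(|\mathrm{Im}\,w|-c|w|^{3/4})$. Cauchy's inequality on a circle of radius $i$ gives

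$$|k^{(i)}(v)|\le C\,i!\,i^{-i}\exp(i+ci^{3/4}-c|v|^{3/4})\le C\,2^i\exp(-c|v|^{3/4}).$$

Summing the series (2.2) proves (A.2). Termwise differentiation shows that $\gamma$ is continuously differentiable and that, for $x\neq0$,

$$\tfrac12\partial_x^2\gamma-\partial_v\gamma=k(v)\,1\{x>0\}.$$

In reversed time,

$$Y_{T-t}=f(T)+(W_T-W_{T-t})+(R_{T-t}-R_T).$$

The first bracket is a Brownian motion. The second is adapted to it, continuous, and nondecreasing, and it grows only when $Y_{T-t}=f(T-t)$. Apply Itô's formula to $\gamma(T-t-s,Y_{T-t}-z)$. This is legitimate because $\gamma$ is the sum of $k(v)(x\vee0)^2$ and a $C^2$ function. The stochastic integral is a martingale by (A.2). Taking expectations gives

$$\mathbb E[\gamma(-s,Y_0-z)]=\gamma(T-s,f(T)-z)+\int_0^Tk(t-s)\,\mathbb P(Y_t>z)\,dt+\int_0^T\partial_x\gamma(t-s,f(t)-z)\,\mu(dt),$$

which is (A.3). □

The second lemma is a backward Harnack inequality with explicit dependence on $M$. The choice of an extremal scale in its proof follows Fabes and Safonov (1997).

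**Lemma A.2.** *Let $s\in[0,T]$, $\rho\ge2M$, and $z\ge f(s)+\rho$. For all $\ell\ge\rho$ and all $t\ge0$ with $|t-s|\le\ell^2$,*

$$Q(t,z+\ell)\le(2\ell/\rho)^{M^3}Q(s,z).$$

**Proof of Lemma A.2.** We first show that, with $p=CM^2$, for all $\ell\ge\rho$ and $\Lambda\ge1$,

$$Q(s,z)\ge\Big(\frac{\rho}{M\ell}\Big)^pe^{-C\Lambda^2}\,Q(s+2\ell^2,z+\Lambda\ell). \tag{A.4}$$

By (A.1), $f(s+t)\le z-\rho/2+M\sqrt t$. Let $X$ be a Brownian motion started from $\rho/2$. By the Markov property and the monotonicity of $Q$ in $z$, it suffices to bound from below the probability that $X_t>M\sqrt t$ on $[0,2\ell^2]$ and $X_{2\ell^2}\ge(\Lambda+1)\ell$.

Put $t_{-1}=0$ and $t_i=2\ell^24^{i-I}$ for $0\le i\le I$, where $I$ is the least integer with $4M\sqrt{t_0}\le\rho$. Then $I+1\le C\log(M\ell/\rho)$. On each block $[t_{i-1},t_i]$, require $X$ to stay above $M\sqrt{t_i}$ and to end above $3M\sqrt{t_i}$. If the earlier requirements hold, the block starts above $1.5M\sqrt{t_i}$. By scaling and the reflection principle, each requirement then has conditional probability at least $e^{-CM^2}$. Raising the last target by $(\Lambda+1)\ell$ replaces the last bound by $e^{-C(M^2+\Lambda^2)}$. Multiplying these bounds proves (A.4).

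Next let $S(\ell)\equiv\sup\{Q(t,z+\ell):t\ge0,\ |t-s|\le\ell^2\}$. Since $0<S\le1$, there is $\ell_*\ge\rho$ such that

$$S(\ell)\le2S(\ell_*)(\ell/\ell_*)^p\qquad\text{for all }\ell\ge\rho. \tag{A.5}$$

Put $t_*=s+2\ell_*^2$ and $\xi=1+\sqrt3|Z|$. Take $t\ge0$ with $|t-s|\le\ell_*^2$, and $\Lambda\ge2$. Dropping the constraint on the path between $t$ and $t_*$, and then using (A.5), gives

$$Q(t,z+\ell_*)\le\mathbb E[Q(t_*,z+\xi\ell_*)]\le Q(t_*,z+\Lambda\ell_*)+2S(\ell_*)\,\mathbb E[\xi^p;\ \xi>\Lambda].$$

The last expectation is at most $(Cp)^{p/2}e^{-c\Lambda^2}$, which is below $1/4$ for $\Lambda^2=Cp\log p$. Taking the supremum over $t$ yields $S(\ell_*)\le2Q(t_*,z+\Lambda\ell_*)$. Together with (A.4) and (A.5), this gives

$$S(\ell)\le4M^pe^{C\Lambda^2}(\ell/\rho)^p\,Q(s,z).$$

For large $M$, we have $p\le M^3$ and $4M^pe^{C\Lambda^2}\le e^{CM^2\log M}\le2^{M^3}$. □

Now set $h\equiv M^4$ and $J_s\equiv[0,T]\cap[s-M^5,s+M^5]$, and define

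$$A_0(s,z)\equiv\int_{J_s}k(t-s)Q(t,z)\,dt.$$

**Lemma A.3.** *If $s\in[0,T]$, $|z|\le T$, and $z\ge f(s)+h$, then $A_0(s,z)>0$ and $|\hat A(s,z)-A_0(s,z)|\le2A_0(s,z)/M$.*

**Proof of Lemma A.3.** For $t\in J_s$, (A.1) gives $f(t)\le z-h/2$. Lemma A.2, based at $(t,z)$ with $\rho=h/2$ and $\ell=h$, shows that $Q(s,z)\le4^{M^3}Q(t,z)$. Since $\int_{J_s}k(t-s)\,dt\ge1/3$,

$$Q(s,z)\le3\cdot4^{M^3}A_0(s,z). \tag{A.6}$$

Lemma A.2, based at $(s,z)$ with $\rho=h$, $\ell=2\sqrt T$, and $t=T+1$, gives $Q(s,z)\ge T^{-M^3/2}$. Because $M^3\le T^{1/4}$, it follows that

$$A_0(s,z)\ge e^{-T/2}. \tag{A.7}$$

We next compare $A$ with $A_0$. Since $f<z$ on $J_s$, times in $J_s$ contribute nothing to the last two terms of (A.3). Consider $t\ge0$ with $v\equiv|t-s|\ge M^5$. Lemma A.2, with $\rho=h$ and $\ell=h+\sqrt v+y$, gives

$$Q(t,z+y)\le(v+y)^{M^3}Q(s,z)\qquad\text{for all }y\ge0. \tag{A.8}$$

If $T\notin J_s$, letting $t\downarrow T$ in (A.8) gives $1\le(T-s)^{M^3}Q(s,z)$.

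For $t\le T$, we also have $f(t)-z\le M\sqrt v$. Take $t'\ge0$ with $0\le t-t'\le1$. Using (A.1), the independence of Brownian increments, and $Y_t\ge f(t)$, we obtain

$$\mu([t',t])\le\mathbb E\big[(f(t)+M+|Z|-Y_t)^+\big]\le\mathbb E\big[(M+|Z|)\,Q(t,f(t)+M+|Z|)\big].$$

By (A.8), this is at most $\mathbb E[(3v+|Z|)^{M^3+1}]\,Q(s,z)\le v^{2M^3}Q(s,z)$.

Cover $[0,T]\setminus J_s$ by consecutive intervals of length at most one. Inserting the preceding bounds and (A.2) into (A.3) yields

$$|A(s,z)-A_0(s,z)|\le C\,Q(s,z)\sum_{v\ge M^5}v^{2M^3}\exp\big(2M\sqrt v-cv^{3/4}\big).$$

In this sum, $M\sqrt v\le v^{0.7}$ and $M^3\le v^{0.6}$. The sum is therefore at most $\exp(-cM^{15/4})$. By (A.6), $|A-A_0|\le A_0/M$.

Finally, $\sup f\le T$, so $\mathbb P(Y_0>y)\le\exp(-(y-T)^2/(2T))$ for $y\ge T$. Integration by parts, (A.2), and (2.5) give

$$|\hat A(s,z)-A(s,z)|\le C\sqrt T\,e^{18T}e^{-20T}+C\int_{8T}^\infty e^{2(y+T)-(y-T)^2/(2T)}\,dy\le e^{-T}.$$

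By (A.7), this is also at most $A_0/M$. □

**Proof of Proposition 1.** Fix $\bar s\in[0,T]$. We show that the maximum in (2.4), with $tT=\bar s$, is within $2M^8$ of $f(\bar s)$.

*Step 1: no pair with $z\ge f(s)+M^8$ is flagged.* Let $t\in J_s$ and $\rho=M^8/3$. Then $z-\rho\ge f(t)+\rho$, so Lemma A.2 gives $Q(t,z)\le2^{M^3}Q(t,z-\rho)$. The event $\{Y_t\le z\}$ is jointly convex in $(W,z)$. Hence $Q(t,\cdot)$ is log-concave, by the theorem of Prékopa (1973) and finite-dimensional approximation. Therefore

$$Q(t,z+h)/Q(t,z)\le2^{M^3h/\rho}=2^{3/M}.$$

The same bound holds for $A_0(s,z+h)/A_0(s,z)$. By Lemma A.3, the pair is not flagged. In view of (A.1), the maximum is at most $f(\bar s)+\sqrt2M^6+M^8$.

*Step 2: some pair near the path is flagged.* Let $s_0=\lfloor\bar s\rfloor\vee(M^2+1)h^2$, and consider the integers $s_0-ih^2$ for $0\le i\le M^2+1$. They lie in $[0,T]$ and within $2M^{10}$ of $\bar s$. Two consecutive ones, $s$ and $s_1=s+h^2$, satisfy $f(s)\le f(s_1)+h$. Otherwise $f$ would change by more than $(M^2+1)h$ over a period of length $(M^2+1)h^2$, contrary to (A.1).

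Put $z=\lceil f(s_1)\rceil+2h$. Then $z\ge f(s)+h$ and $|z|\le T/2$. Fix $t\in J_s$, and let $\tau=s_1-t=h^2(1+O(M^{-3}))$. Let $\pi(x,y)$ be the probability that a Brownian bridge from $x$ to $y$ over $[t,s_1]$ stays at or above $f$. It is nondecreasing in both arguments. With $\psi(y)\equiv\pi(z,y)Q(s_1,y)$, we thus have

$$Q(t,z)=\mathbb E[\psi(z+\sqrt\tau Z)],\qquad Q(t,z+h)\ge\mathbb E[\psi(z+h+\sqrt\tau Z)].$$

The function $\psi$ is nondecreasing and vanishes below $z-2h-1$. Up to a null set, it is a positive mixture of indicators of half-lines $(a,\infty)$ with $a\ge z-2h-1$. Since $\Phi$ is log-concave,

$$\frac{Q(t,z+h)}{Q(t,z)}\ge\frac{\Phi((3h+1)/\sqrt\tau)}{\Phi((2h+1)/\sqrt\tau)}\ge1.02$$

for large $M$, because $\Phi(3)/\Phi(2)>1.021$. Hence $A_0(s,z+h)\ge1.02\,A_0(s,z)$, and $(s,z)$ is flagged by Lemma A.3. The maximum is thus at least $f(s_1)\ge f(\bar s)-\sqrt2M^6$. □

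For the lower bound we use the rapidly oscillating functions

$$\phi_\vartheta(s)\equiv s(1-s)\cos\Big(\omega\log\frac{s}{1-s}+\vartheta\Big),\qquad0<s<1,$$

extended by zero outside $(0,1)$. Note that $\phi_\pi=-\phi_0$. The next lemma shows that a candlestick is exponentially insensitive to the phase $\vartheta$. This resembles the exponential accuracy of averaging in Neishtadt (1984), although we do not use that theory.

**Lemma A.4.** *There is $a_0>0$ such that, for all large $\omega$ and all $|a|\le a_0\omega^{-1/2}$, the laws of the candlesticks of $W_t+a\phi_0(3t-1)$ and $W_t-a\phi_0(3t-1)$ on $[0,1]$ differ by at most $Ce^{-c\omega}$ in total variation.*

**Proof of Lemma A.4.** Kill the process $W_t+a\phi_\vartheta(3t-1)$ when it leaves $(l,u)$. Put $w=u-l$, and map $(l,u)$ affinely onto $(0,1)$. On the middle third of the time interval, with $s=3t-1$, the killed density $g$ solves

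$$\partial_sg=\frac1{6w^2}\partial_x^2g-\frac aw\phi_\vartheta'(s)\,\partial_xg,\qquad g(s,0)=g(s,1)=0.$$

Let $U_\vartheta(w)$ be the solution operator on $L^2(0,1)$ from $s=0$ to $s=1$.

Consider the time change $\Theta_\tau(s)\equiv e^\tau s/(1-s+e^\tau s)$. For real $\tau$, it maps $[0,1]$ onto itself, and

$$\phi_{-\omega\tau}(\Theta_\tau(s))=s(1-s)\,\Theta_\tau'(s)\cos\Big(\omega\log\frac s{1-s}\Big)\equiv\chi_\tau(s).$$

Thus $U_{-\omega\tau}(w)$ equals the solution operator $\mathcal U(\tau,w)$ of

$$\partial_sg=\tfrac12\kappa(s)\,\partial_x^2g-\lambda(s)\,\partial_xg,\qquad\kappa=\frac{\Theta_\tau'}{3w^2},\qquad\lambda=\frac{a\chi_\tau'}{w},$$

with the same boundary conditions.

These coefficients extend holomorphically, as elements of $L^\infty(0,1)$, to complex $\tau$ and $w$ with $|\tau|<\tau_0$ and $|\arg w|<\tau_0$. If the constant $\tau_0$ is small, then on this set $\mathrm{Re}\,\kappa\ge c|w|^{-2}$ and $|\lambda|\le C|a|\omega/|w|$. The variational problem is then uniquely solvable (Lions and Magenes, 1972, Chapter 3). Its solution is obtained by inverting an operator that depends holomorphically on $(\tau,w)$, so $\mathcal U$ is holomorphic. The energy inequality

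$$\frac d{ds}\|g\|^2\le-\mathrm{Re}\,\kappa\,\|\partial_xg\|^2+2|\lambda|\,\|\partial_xg\|\,\|g\|\le\frac{|\lambda|^2}{\mathrm{Re}\,\kappa}\|g\|^2$$

gives $\|\mathcal U(\tau,w)\|\le\exp(Ca_0^2\omega)$.

For real $\tau$, and hence for complex $\tau$, $\mathcal U$ has period $2\pi/\omega$. Shifting the contour to $\mathrm{Im}\,\tau=\pm\tau_0/2$ bounds its $n$th Fourier coefficient by $\exp(Ca_0^2\omega-|n|\omega\tau_0/2)$. For small $a_0$, summing over $n\ne0$ gives

$$\|U_0(w)-U_\pi(w)\|\le Ce^{-c\omega}\qquad\text{whenever }|\arg w|<\tau_0. \tag{A.9}$$

On the first and last thirds of the interval, the killed transition kernel is

$$q_w(x,x')=2\sum_{n\ge1}\sin(n\pi x)\sin(n\pi x')\,e^{-n^2\pi^2/(6w^2)}.$$

The density of the close at $y$, on the event that the path stays in $(l,u)$, is therefore

$$p_\vartheta(y;l,u)=\frac1w\int_0^1q_w\Big(\frac{y-l}w,x\Big)\Big[U_\vartheta(w)\,q_w\Big(\frac{-l}w,\cdot\Big)\Big](x)\,dx.$$

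The candlestick lies almost surely in the region $\{l<0\wedge y,\ u>0\vee y\}$, where it has density $-\partial_l\partial_up_\vartheta$.

For $|\arg w|<\tau_0$ and $i\le2$, we have $\|\partial_x^iq_w(x,\cdot)\|\le C(1+|w|)^3e^{-c/|w|^2}$. Derivatives in $w$ are bounded by Cauchy's inequality on discs of radius $cw$. The resulting negative powers of $w$ are absorbed by $e^{-c/w^2}$. Hence (A.9) gives

$$|\partial_l\partial_u(p_0-p_\pi)|\le C(1+w)^6e^{-c\omega}.$$

The part of the region with $w\le\omega$ has volume $O(\omega^3)$. The rest has probability at most $Ce^{-c\omega^2}$ under either law. Integrating proves the lemma. □

**Proof of Theorem 2.** (a) The path $F/\sigma$ satisfies the first condition in (2.5). Uniformly over the parameter set, $\mathbb E|\sigma/\hat\sigma-1|^2\le C/N$ and $\mathbb E[u_j^2]\le C$. The $L^1$ distance between the empirical distribution functions of $u_j/\hat\sigma$ and $u_j/\sigma$ therefore has expectation $O(N^{-1/2})$. The variables $u_j/\sigma$ are i.i.d. with distribution function $G_{F/\sigma}$, so

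$$\mathbb E\int_0^{8\sqrt T}|\hat G-G_{F/\sigma}|\le C\sqrt{T/N}.$$

Since $e^{-20T}=N^{-2/5}$, the second condition in (2.5) fails with probability at most $C\sqrt TN^{-1/10}$. On that event the error is at most $2K$. Otherwise, Proposition 1 bounds it by $CT^{-1/2}+C|\hat\sigma-\sigma|$. This proves (a).

(b) Let $F^{(N)}_t=c_1\omega^{-\alpha}\phi_0(3t-1)$. We have $|\phi_0|\le1/4$ and $|\phi_0'|\le1+\omega$, so the $\alpha$-Hölder constant of $F^{(N)}$ is at most $6c_1$. For small $c_1$, the path belongs to $\mathcal H_\alpha(K)$. Lemma A.4 then applies to each asset, with $a=c_1\omega^{-\alpha}\beta_j/\sigma_j$. The total variation distance between the joint laws is at most $CNe^{-c\omega}$, which tends to zero for $\omega=(2/c)\log N$. Also, $F^{(N)}_{1/2}=c_1\omega^{-\alpha}/4$.

The last assertion follows from (a) and the standard two-point testing bound applied to (b) with $\alpha=1/2$. □

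**Proof of Theorem 3.** (a) The $\theta_j$ occupy $O(\eta^{-d})$ cubes. Those with fewer than $\eta^{d+1}N$ assets hold a fraction $O(\eta)$ of all assets. Let $p_g$ be the fraction of assets in the cube with center $g$. Summing over the remaining cubes, $\sum_gp_g\,gg^\top$ has all eigenvalues at least $1/(2K)$ for large $N$. By the Cauchy–Binet formula, the chosen centers satisfy $\det(g_1,\dots,g_d)^2\ge(2K)^{-d}$. Their matrix therefore has a bounded inverse, and it suffices to treat one chosen cube, with center $g$.

This cube contains $n\ge\eta^{d+1}N\ge\eta^{-2}$ assets. Conditionally on $F$ and $(\beta_j,\sigma_j)_{j\le N}$, the variables $x_j^\circ\equiv\sup_t(g^\top F_t+W^j_t)$ for these assets are i.i.d. with distribution function $G_{g^\top F}$. Moreover,

$$|x_j-x_j^\circ|\le\sqrt d\,\eta\sup_t|F_t|+\sup_t|e^j_t|/\sigma_j.$$

By Assumption 1(iii)–(iv),

$$\int_0^{8\sqrt T}|\hat G-G_{g^\top F}|=O_p\big(\eta+\sqrt T\,\varepsilon_N\eta^{-d-1}+\sqrt{T/n}\big)=O_p\big(\sqrt T\,e^{-21T}\big).$$

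So the second condition in (2.5) holds with probability approaching one.

By stopping, we may take $b$ and $\nu$ to be bounded. The exponential martingale inequality, with a union bound over intervals whose endpoints lie on a grid of mesh $1/T$, gives

$$\sup_{s,t}\frac{|F_t-F_s|}{(|t-s|\vee T^{-1})^{1/2}}=O_p\big(\sqrt{\log T}\big).$$

Since $M=\lceil\log T\rceil$, the first condition in (2.5) also holds for $g^\top F$ with probability approaching one. Eventually $M\ge M_0$ and $T\ge M^{12}$. Proposition 1 then bounds the error by $2M^8T^{-1/2}=O(\delta_N)$.

(b) We have $\sum_{i\le m}|F_{i/m}-F_{(i-1)/m}|=O_p(\sqrt m)$. Part (a) thus gives

$$\sup_t\|\hat C_t-C_t\|=O_p\big(\sqrt m\,\delta_N+m\delta_N^2\big)=o_p(m^{-1/2}).$$

For bounded $b$ and $\nu$, Itô's formula and Doob's inequality give $\sup_t\|C_t-\int_0^t\nu_s\nu_s^\top ds\|=O_p(m^{-1/2})$. The second assertion follows. □
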